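\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1} }

\title{Technology Diffusion with Low-Rank Traffic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a protocol upgrade to an Internet Service Provider depends on the traffic it can send over upgraded paths. Goldberg and Liu studied the smallest set of early adopters that makes an upgrade spread through a network, assuming that every node values all destinations equally. We let each node weigh destinations by its own row of a nonnegative traffic matrix. This model contains both theirs and the deterministic linear threshold model of social networks. We bound its approximability in terms of the rank $d$ of the matrix.

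For polynomially bounded integer entries, we give a randomized $O(d^2\log^7 n)$-approximation that runs in time $n^{O(d)}$, on any connected $n$-node graph with any thresholds. The ratio depends on neither the diameter nor the number of threshold values. On graphs of diameter $r$, we give a randomized $O(dr\log n)$-approximation whose running time is polynomial for all $d$. For each fixed $d$, a factor of $\Omega(d\log n)$ is NP-hard already at diameter four. Under the randomized Exponential Time Hypothesis, no algorithm running in time $2^{O(d^{1-\epsilon})}n^{O(1)}$ has ratio polynomial in $d$ and $\log n$, even on trees.

\para{Keywords.} Approximation algorithms, technology diffusion, traffic matrices, target set selection.
\end{abstract}

\section{Introduction}

Technologies such as IPv6 and secure routing are useful to a pair of networks only when they are deployed along a whole path between them. Each adoption therefore raises the incentive of remote networks to adopt, and a regulator can try to start a cascade by recruiting a few of them. Goldberg and Liu~\cite{GL} turned this into an optimization problem: a node adopts when it can join a sufficiently large connected set of adopters, and one seeks the smallest \emph{seedset} that leads to full adoption. They obtained an $O(r\ell\log n)$-approximation for graphs with $n$ nodes, diameter $r$ and $\ell$ distinct thresholds. K\"onemann, Sadeghian and Sanit\`a~\cite{KSS} improved the ratio to $O(\min\{r,\ell\}\log n)$. Esfandiari et al.~\cite{EHK} asked whether the dependence on $r$ and $\ell$ can be avoided, and obtained $O(\log\ell)$ on spiders.

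The motivation in~\cite{GL} is that a node responds to the remote nodes with which it wants to communicate. The model, however, gives all nodes the same wishes: only the number of reachable nodes matters. In practice a content provider cares about residential networks, and a regional carrier cares about its region. Allowing arbitrary preferences brings back the linear threshold model~\cite{KKT}, for which seedset minimization is very hard to approximate~\cite{Chen}. This paper asks how much heterogeneity can be allowed before the problem becomes hard.

\para{Model.} We are given a connected undirected graph $G(V,E)$ with $n\ge2$ nodes, positive integer thresholds $\theta(v)$, and a nonzero \emph{traffic matrix} $W\in\{0,\dots,M\}^{V\times V}$. Write $W_v$ for row $v$, and $W_v(C)=\sum_{u\in C}W_{vu}$. The seeds start out active, and active nodes stay active. An inactive node $v$ activates when the union $C$ of the active components adjacent to $v$ satisfies $W_v(C)\ge\theta(v)$. The rule is monotone, so the final active set does not depend on the order of activations. A seedset is \emph{feasible} if this set is $V$.

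\begin{quote}\em
Given $G$, $W$ and $\theta$, find a feasible seedset of minimum size.
\end{quote}

\noindent We denote this size by $\opt$. The model has two familiar special cases:
\begin{enumerate}
\item If $W$ is the all-ones matrix, it is the model of~\cite{GL}, with thresholds shifted by one.
\item If $G$ is complete, it is the linear threshold model with fixed thresholds and influence matrix $W$.
\end{enumerate}
We measure heterogeneity by the rank of $W$ over the reals. The thresholds remain unrestricted.

\subsection{Our results}

Our main result is that every fixed rank admits a polylogarithmic approximation, with an exponent that does not depend on the rank, as long as the entries are polynomially bounded.

\begin{theorem}[Main result]\label{thm:main}
Let $W$ have rank $d$. There is a randomized algorithm that, with high probability, returns a feasible seedset of size
\[
O\big(d^2\log^6 n\,\log(nM)\cdot\opt\big).
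\]
Its running time is $n^{O(d)}$ times a polynomial in the input length. For $d=1$ the size is $O(\log^6 n\cdot\opt)$, independently of $M$.
\end{theorem}

On graphs of small diameter we can handle unbounded rank, and also multiplicative noise. For $\alpha\ge1$, call $W$ \emph{$\alpha$-close to rank $d$} if $W'\le W\le\alpha W'$ entrywise for some nonnegative real matrix $W'$ of rank at most $d$. Such a $W$ may have full rank.

\begin{theorem}\label{thm:diam}
Let $G$ have diameter $r$ and let $W$ be $\alpha$-close to rank $d$. There is a randomized polynomial-time algorithm that, with high probability, returns a feasible seedset of size $O(\alpha dr\log n\cdot\opt)$. It need not be given $W'$, $\alpha$ or $d$.
\end{theorem}

\para{Relationship to the two earlier models.}
For the all-ones matrix, Theorem~\ref{thm:main} removes the dependence on both $r$ and $\ell$, as asked in~\cite{EHK}, and Theorem~\ref{thm:diam} recovers the $O(r\log n)$ bound of~\cite{KSS}. For complete $G$, Theorem~\ref{thm:diam} gives an $O(d\log n)$-approximation for the linear threshold model with a rank-$d$ influence matrix. Without a rank bound, that problem has no $2^{\log^{1-\epsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms~\cite{Chen}. A related structural restriction is bounded neighborhood diversity, for which an exact algorithm is known when all nodes of a type have the same threshold~\cite{DKT}.

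\para{Dependence on the rank is necessary.}
The rank enters our bounds in two places, and it cannot be removed from either.

\begin{theorem}[Ratio barrier]\label{thm:ratio}
There is an absolute constant $c>0$ such that, for every fixed $d$, approximating $\opt$ within $c\,d\ln n$ is NP-hard. This holds for $0/1$ matrices of rank at most $d$ and graphs of diameter at most four.
\end{theorem}

\begin{theorem}[Running time barrier]\label{thm:time}
Assume the randomized Exponential Time Hypothesis. There is a constant $c>0$ such that, for every $\epsilon>0$, no randomized algorithm running in time $2^{O(d^{1-\epsilon})}n^{O(1)}$ approximates $\opt$ within $n^{c/\log\log n}$. This holds when $G$ is a tree and $W$ is a $0/1$ matrix of rank $d=O(\log^2 n)$.
\end{theorem}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for fixed rank $d$ and diameter at most four is $\Theta(d\log n)$, with absolute constants. For general graphs a gap remains between this bound and Theorem~\ref{thm:main}.

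\para{Quality of approximation.}
The gravity model used in traffic estimation~\cite{ZRDG} has rank one. A sum of $d$ gravity models, say one per region or application, has rank at most $d$. If such a sum describes each entry of the true matrix to within a constant factor, and the diameter is logarithmic, then Theorem~\ref{thm:diam} gives ratio $O(d\log^2 n)$. The seedset is feasible for the true matrix and the original thresholds.

\para{Techniques and related work.}
At rank one, one can pretend that a single component grows from a root, and that nodes become willing to join it in an order known in advance~\cite{GL}. Both properties fail at rank two. We restore the first by a dynamic program over merges of components. For the second, we let a fractional solution construct the order. Whenever the construction stalls, low rank yields an inequality that the fractional solution violates. Finally, we round the fractional solution along the constructed order.

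Several ingredients come from earlier work. We count merges by the connector argument of~\cite{GL}. We measure residual thresholds as in knapsack-cover inequalities~\cite{CFLP}, which appear with a split into heavy and light variables in~\cite{GS,EHK} and with restarts in~\cite{BN}. We also use barycentric spanners~\cite{AK} and multiplicative updates~\cite{Lit}. The rounding problem is a group version of priority Steiner tree~\cite{CNS,GH} with unit node costs. We solve it using random partitions~\cite{CKR,FRT} padded at all scales~\cite{MN}, the record bound for least-element lists~\cite{Cohen}, and the tree rounding of Garg, Konjevod and Ravi~\cite{GKR}.

\para{Organization.}
Section~\ref{sec:tasks} reduces Theorems~\ref{thm:main} and~\ref{thm:diam} to the growth of one component. Section~\ref{sec:plan} linearizes that problem, and Section~\ref{sec:round} gives the rounding algorithm. The lower bounds are proved in Appendix~\ref{apx:hard}.

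\section{Reduction to a single component}\label{sec:tasks}

We say that $C\subseteq V$ \emph{releases} the nodes in
\[
R(C)=\{v: W_v(C)\ge\theta(v)\}.
\]
The map $R$ is monotone. If $C$ is a final active component for the seedset $S$, then every neighbor of $C$ in $S\cup R(C)$ belongs to $C$. The nodes of $F=V\setminus R(V)$ lie in every feasible seedset, so $|F|\le\opt$.

\begin{definition}[Task]
A \emph{task} is a tuple $(s,K,t,T)$ with $s\in K\subseteq V$, $t\in V$ and $T\subseteq V$. Given $S\subseteq V$, a set $C$ is \emph{closed} if it contains $s$ and every neighbor of $C$ that lies in $S\cup K\cup R(C)$. Let $\cl(S)$ be the smallest closed set, obtained from $\{s\}$ by repeatedly adding such neighbors. The set $S$ \emph{solves} the task if $t\in\cl(S)$ and $T\subseteq K\cup R(\cl(S))$.
\end{definition}

In words, one component grows from $s$, with the nodes of $K$ released for free. It must reach $t$ and release $T$. Sections~\ref{sec:plan} and~\ref{sec:round} prove the following.

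\begin{proposition}\label{prop:solve}
There is a randomized polynomial-time algorithm \textsc{Solve} that, given a task, returns a solution or reports failure. Suppose that $W$ is $\alpha$-close to rank $d$, that every node is within $e$ hops of $s$, and that a nonempty set $S^*$ solves the task. Then with probability at least $1/2$ it returns a solution of size
\[
O\big(\alpha d\cdot\min\{\log^6 n,\ e\log n\}\cdot|S^*|\big).
\]
\end{proposition}

By repeating each call and keeping the smallest solution, we may assume that this guarantee holds for all calls below.

\para{Why one task is not enough.}
Consider a path in which each node values only its own half of the path. The node at distance $i$ from the nearer end has threshold $\max\{1,i\}$. The matrix has rank two, and the two ends form a feasible seedset. A single growing component must enter one of the halves from the middle, which takes $\Omega(n)$ seeds. So we must allow components to grow separately and then merge.

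\subsection{Few merges on each branch are essential}

A \emph{derivation} of a set is a rooted tree of applications of the following rules.
\begin{itemize}
\item \emph{Seed.} Any singleton $\{u\}$ is derived.
\item \emph{Grow.} If $C$ is derived and $v\in R(C)\setminus C$ is a neighbor of $C$, then $C\cup\{v\}$ is derived.
\item \emph{Merge.} If $C_1,C_2$ are derived, disjoint and joined by an edge, then $C_1\cup C_2$ is derived.
\end{itemize}
If $C$ is derived and $S$ is the set of seeds of its derivation, then by induction
\begin{equation}\label{eq:derived}
C\text{ is connected}\qquad\text{and}\qquad S\subseteq C\subseteq S\cup R(C).
\end{equation}
A merge is \emph{essential} if neither of $R(C_1)$ and $R(C_2)$ contains the other. The \emph{height} of a derivation is the largest number of essential merges on a branch from a leaf to the root.

\begin{lemma}\label{lem:derive}
$V$ has a derivation with at most $2\,\opt$ seeds.
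\end{lemma}
\begin{proof}
Insert the nodes of an optimal seedset one by one, and then the other nodes in order of activation. We maintain a derivation of each component of the inserted nodes. A seed is introduced by the Seed rule and merged with the adjacent components. A nonseed adjacent to exactly one component is added by Grow. A nonseed adjacent to several components is treated as an extra seed. There are at most $\opt$ components once the original seeds are inserted. No later insertion increases their number, and each extra seed decreases it.
\end{proof}

\begin{lemma}\label{lem:height}
If $W$ has rank $d$, every derivation has height at most $d\log_2(nM+1)$. If $d=1$, the height is zero.
\end{lemma}
\begin{proof}
Take a branch with $q$ essential merges. Suppose the $a$-th of them joins the set $C_a$ on the branch to a set $B_a$. The sets $B_a$ are disjoint, and $B_1,\dots,B_{a-1}\subseteq C_a$. Choose $v_a\in R(B_a)\setminus R(C_a)$. Then
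\[
W_{v_a}(B_a)\ \ge\ \theta(v_a)\ >\ \sum_{b<a}W_{v_a}(B_b).
\]
For $I\subseteq[q]$ consider the vector $\big(\sum_{a\in I}W_v(B_a)\big)_{v\in V}$. These $2^q$ vectors are distinct: if $a$ is the largest index on which two sets differ, their vectors differ at $v_a$. They lie in the column space of $W$, where a vector is determined by $d$ fixed coordinates. Each coordinate is in $\{0,\dots,nM\}$, so $2^q\le(nM+1)^d$.

If $d=1$, all rows are nonnegative multiples of one row. The sets $R(C)$ are then nested, and no merge is essential.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The equations $z_v=\theta(v)-\frac12$ define at most $n$ hyperplanes in the column space of $W$. They cut it into at most $(n+1)^d$ open cells, which can be listed by branching on one hyperplane at a time and testing feasibility with a linear program. Let $\mathcal R$ contain the set $\{v:z_v>\theta(v)-\frac12\}$ of each cell. Then $R(C)\in\mathcal R$ for every $C\subseteq V$.

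A seedset \emph{realizes} $(t,T)$ if, in the original process, it activates $t$ and the final component $C$ of $t$ satisfies $T\subseteq C\cup R(C)$. This property is preserved by adding seeds.

\begin{lemma}\label{lem:compose}
If $S_0$ realizes $(s,K)$ and $S_1$ solves $(s,K,t,T)$, then $S_0\cup S_1$ realizes $(t,T)$.
\end{lemma}
\begin{proof}
Let $C$ be the final component of $s$ for the seedset $S_0\cup S_1$. Since $K\subseteq C\cup R(C)$, the set $C$ is closed for $S_1$. Hence $t\in\cl(S_1)\subseteq C$ and $T\subseteq K\cup R(C)\subseteq C\cup R(C)$.
\end{proof}

\para{The dynamic program.}
For each $t\in V$ and $T\in\mathcal R$, the entry $B[t,T]$ stores the smallest candidate found so far. In round $0$ the candidates are
\[
\{s\}\cup\textsc{Solve}(s,\{s\},t,T),\qquad s\in V.
\]
In each later round the candidates are
\[
B[t_1,T_1]\ \cup\ B[t_2,T_2]\ \cup\ \textsc{Solve}\big(t_1,\,T_1\cup T_2\cup\{t_1\},\,t,\,T\big),
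\]
for all edges $t_1t_2$ and all $T_1,T_2\in\mathcal R$, using the entries of the previous round. We skip a candidate if one of its parts is undefined. Since $t_1$ and $t_2$ are adjacent, the first two parts together realize $(t_1,T_1\cup T_2\cup\{t_1\})$. By Lemma~\ref{lem:compose}, every candidate realizes $(t,T)$. We stop after round $\lfloor d\log_2(nM+1)\rfloor$, which gives the claimed running time.

Fix $\rho=O(d\log^6 n)$ so that $1+|\textsc{Solve}(\cdot)|\le\rho|S^*|$ for every nonempty solution $S^*$ of the task.

\begin{lemma}\label{lem:dp}
Suppose $C$ has a derivation with seeds $S$ and height at most $q$. For every $t\in C$, after round $q$ we have $|B[t,R(C)]|\le(q+1)\rho|S|$.
\end{lemma}
\begin{proof}
We use induction on $q$. Descend from the root of the derivation. At a Grow step, move to the only child. At a merge that is not essential, move to a child whose released set contains that of its sibling. Stop at the first leaf or essential merge, and let $C_0$ be the set derived there. At a leaf $\{u\}$, put $s=u$ and $K=\{u\}$. At an essential merge of $C_1\ni t_1$ and $C_2\ni t_2$ along the edge $t_1t_2$, put $s=t_1$ and $K=R(C_1)\cup R(C_2)\cup\{t_1\}$.

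We claim that $S$ solves $(s,K,t,R(C))$. It suffices to show that $A=\cl(S)$ contains $C$. By~\eqref{eq:derived}, $C_0$ is connected and lies in $S\cup K$, so $C_0\subseteq A$. Now retrace the descent. A Grow step stays inside $A$ because $A$ is closed. A merge joins some $C'\subseteq A$ to an adjacent set $C''$ with $R(C'')\subseteq R(C')$. By~\eqref{eq:derived}, $C''$ is connected and lies in $S\cup R(A)$, so $C''\subseteq A$. This proves the claim.

If the descent ended at a leaf, round $0$ has a candidate of size at most $\rho|S|$. Otherwise the derivations of $C_1$ and $C_2$ have height at most $q-1$ and use disjoint subsets of $S$. Round $q$ then has a candidate of size at most $q\rho|S|+\rho|S|$.
\end{proof}

The algorithm returns $B[t,R(V)]\cup F$ for any $t$. If $C$ is the final component of $t$, then every node is a seed or lies in $C\cup R(C)$. As $G$ is connected, $C=V$. The size bounds follow from Lemmas~\ref{lem:derive}, \ref{lem:height} and~\ref{lem:dp}. \qed

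\subsection{Proof of Theorem~\ref{thm:diam}}

Add a root $s$ to $G$, and for each $u\in V$ add a node $u'$ adjacent to $s$ and $u$. The new nodes have zero rows, zero columns and threshold $1$. The matrix is still $\alpha$-close to rank $d$, and all nodes are within two hops of $s$.

Consider the task $(s,\{s\},s,R(V))$. If $S^*$ is feasible in $G$, then the closure of $S^*\cup\{u':u\in S^*\}$ contains $S^*$, and by induction on the activation order it contains $V$. So \textsc{Solve} returns a solution $S'$ of size $O(\alpha d\log n\cdot\opt)$.

Fix a node of $G$. Join it by shortest paths in $G$ to every node of $F$, and to every $u\in V$ such that $u$ or $u'$ is in $S'$. This gives a connected set $S$ with $|S|\le1+r(|S'|+\opt)$. Let $C\supseteq S$ be its final active component in $G$. The set $C\cup S'\cup\{s\}$ is closed for $S'$ in the enlarged graph, and it releases exactly $R(C)$. Hence $R(V)\subseteq R(C)$. Every node of $G$ is therefore in $S\cup R(C)$, and $C=V$. \qed

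\section{Linearization}\label{sec:plan}

Fix a task $(s,K,t,T)$. For a vector $x$ indexed by $V$, write $x(C)=\sum_{u\in C}x_u$ and $|x|=x(V)$. For $Z\ni s$, let $\comp(Z,S)$ be the component of $s$ in the subgraph induced by $Z\cup S$. We will replace the thresholds by connectivity requirements of the following form.

\begin{definition}[Plan]
A \emph{plan} consists of a vector $y\ge0$, a chain $K=Z_0\subseteq\dots\subseteq Z_m$ with $m\le n$, and polynomially many \emph{demands} $(Z_j,U)$ with $U\subseteq V$. A set $S$ \emph{meets} a demand if $\comp(Z_j,S)\cap U\ne\emptyset$. We require:
\begin{itemize}
\item[(P1)] For each demand $(Z_j,U)$, there is a probability distribution on simple paths from $s$ to $U$ that uses each $u\notin Z_j$ with probability at most $y_u$.
\item[(P2)] Every set that meets all the demands solves the task.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:plan}
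Let $W$ be $\alpha$-close to rank $d$, and let $\kappa=\min\{n,\lceil\alpha d\rceil\}$. Suppose a set $S^*$ of size at most $k$ solves the task, where $1\le k\le n$. Given $k$ and $\kappa$, a randomized polynomial-time algorithm finds a plan with $|y|=100\kappa k$, with probability at least $0.99$.
\end{proposition}

The proof uses the rank only through the next lemma, a consequence of the existence of barycentric spanners~\cite{AK}.

\begin{lemma}[Domination lemma]\label{lem:dom}
For every $I\subseteq V$ and all positive numbers $(c_v)_{v\in I}$, there are $\mu_v\ge0$ with $\sum_{v\in I}\mu_v\le\kappa$ such that, entrywise,
\[
c_wW_w\ \le\ \sum_{v\in I}\mu_vc_vW_v\qquad\text{for all }w\in I.
\]
\end{lemma}
\begin{proof}
If $\kappa=n$, take all $\mu_v=1$. Otherwise let $b_v=c_vW'_v$. Among these vectors choose a basis $(b_v)_{v\in J}$ of their span with the largest volume. Then $|J|\le d$. By Cramer's rule, each $b_w$ is a combination of the basis with coefficients in $[-1,1]$. The vectors are nonnegative, so
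\[
c_wW_w\le\alpha b_w\le\alpha\sum_{v\in J}b_v\le\alpha\sum_{v\in J}c_vW_v.
\]
Take $\mu_v=\alpha$ on $J$ and $\mu_v=0$ elsewhere.
\end{proof}

\subsection{Testing a threshold with random groups}

Put $\gamma=1/(100\kappa)$, and fix a vector $x\ge0$ and a set $Z\supseteq K$. A \emph{cut for $U$} is a set $X\subseteq V\setminus Z$ that contains a node of every path from $s$ to $U$, endpoints included. Let $g(U)$ be the minimum of $x(X)$ over all cuts for $U$, or $\infty$ if there is none. The function $g$ is monotone and subadditive, and $g(\emptyset)=0$. It has two further properties:
\begin{itemize}
\item If $g(U)\ge\gamma$, then $(Z,U)$ satisfies (P1) with $y=x/\gamma$, by the max-flow min-cut theorem.
\item If $\comp(Z,S)$ intersects $U$, then $S$ intersects every cut for $U$.
\end{itemize}

Call $U$ \emph{wide} if $g(U)\ge\gamma$, and let $H=\{u:g(\{u\})\ge\gamma\}$ be the set of \emph{heavy} nodes. For $v\notin Z$, define the deficit $\delta_v=\theta(v)-W_v(H)$. If $\delta_v>0$, let
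\[
\lambda_v(u)=W_{vu}/\delta_v\quad(u\notin H),\qquad\qquad\lambda_v(u)=0\quad(u\in H),
\]
and let $U_v$ be a random set containing each $u$ independently with probability $\lambda_v(u)/(1+\lambda_v(u))$. It misses a set $C$ with probability $\prod_{u\in C}(1+\lambda_v(u))^{-1}$. Therefore
\begin{equation}\label{eq:hit}
\frac{\lambda_v(C)}{1+\lambda_v(C)}\ \le\ \Pr[U_v\cap C\ne\emptyset]\ \le\ 1-e^{-\lambda_v(C)}.
\end{equation}

For each such $v$ we draw a list of $N=10^5n^3$ independent copies of $U_v$. The list is \emph{accurate} if each of the following is within $\gamma$ of its expectation: the fraction of wide samples, the average of $g$ over the samples, and, for every $C\subseteq V$, the fraction of samples that intersect $C$. We have $\gamma\ge1/(100n)$ and $0\le g(U_v)\le n\gamma$. By Hoeffding's inequality, a list is inaccurate with probability at most $2(2^n+2)e^{-20n}$. The algorithm below draws at most $n^2(5n\ln n+1)$ lists, each with fresh randomness. With probability at least $0.99$ they are all accurate, and we assume this from now on.

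A node $v\notin Z$ is \emph{certified} if $\delta_v\le0$, or if at least two thirds of its samples are wide.

\begin{lemma}\label{lem:cert}
Let $v$ be certified. If $C\supseteq H$ intersects every wide sample of $v$, then $v\in R(C)$.
\end{lemma}
\begin{proof}
This is immediate if $\delta_v\le0$. Otherwise accuracy and~\eqref{eq:hit} give $1-e^{-\lambda_v(C)}\ge\frac23-\gamma>1-e^{-1}$. So $\lambda_v(C)>1$, and $W_v(C)=W_v(H)+\delta_v\lambda_v(C)\ge\theta(v)$.
\end{proof}

\begin{lemma}\label{lem:uncert}
If $v\notin Z$ is not certified, the average of $g$ over its samples is at most $9\gamma$.
\end{lemma}
\begin{proof}
By accuracy, $U_v$ is wide with probability at most $\frac23+\gamma\le\frac34$. Reveal membership in $U_v$ in a fixed order of the nodes. Collect the members into batches, starting a new batch as soon as the current one is wide. No member is heavy, so by subadditivity every batch has $g$-value less than $2\gamma$.

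When a batch starts, the remaining memberships are independent of the past. By monotonicity of $g$, the batch becomes wide with conditional probability at most $\frac34$. The expected number of batches is thus at most $4$, and $\E[g(U_v)]\le8\gamma$. Accuracy adds at most $\gamma$.
\end{proof}

\subsection{Constructing the chain}

The algorithm keeps a weight $\omega_u$ for each node, initially $1$.

\para{Procedure \textsc{Plan}.}
\begin{enumerate}
\item Set $x=k\omega/|\omega|$ and $Z=K$. Discard all recorded demands.
\item Compute $H$. If $t\in H$ and $T\subseteq Z$, record $(Z,\{t\})$ and stop. Return $y=x/\gamma$, the recorded demands, and the successive values of $Z$ since Step 1.
\item Draw the sample lists. If some $v\notin Z$ is certified, record $(Z,\{u\})$ for every $u\in H$, and $(Z,U)$ for every wide sample $U$ of $v$. Add $v$ to $Z$ and go to Step 2.
\item Otherwise, find $(\mu_v)_{v\notin Z}\ge0$ with $\sum_v\mu_v\le\kappa$ and $\sum_v\mu_v\lambda_v\ge\lambda_w$ for all $w\notin Z$. Let $a_v$ be the average, over the samples $U$ of $v$, of the indicator vector of a minimum cut for $U$. Let $a_0$ be the indicator vector of a minimum cut for $\{t\}$ if $t\notin H$, and zero otherwise. Set, entrywise,
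\[
a=\min\Big\{1,\ a_0+\sum_{v\notin Z}\mu_va_v\Big\}.
\]
Multiply each $\omega_u$ by $1+a(u)$, and \emph{restart} at Step 1.
\end{enumerate}
The vector $\mu$ exists by Lemma~\ref{lem:dom} with $c_v=1/\delta_v$, and it is found by linear programming. The procedure gives up if this program is infeasible or if the number of restarts exceeds $5k\ln n$.

\begin{lemma}[Separation lemma]\label{lem:sep}
In Step 4 we have $a\cdot x\le0.1$ and $a(S^*)\ge0.49$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:uncert} gives $a\cdot x\le\gamma+9\gamma\kappa\le0.1$. For the second inequality we may ignore the truncation, since a truncated entry in $S^*$ already contributes $1$. Let $D=\comp(Z,S^*)$.

\emph{Case 1: $R(D)\subseteq Z$.} Then $D$ is closed for $S^*$, so $\cl(S^*)\subseteq D$. It follows that $t\in D$ and $T\subseteq K\cup R(D)\subseteq Z$. Step 2 did not stop, so $t\notin H$. As $S^*$ intersects every cut for $\{t\}$, we get $a_0(S^*)\ge1$.

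\emph{Case 2: some $w\notin Z$ lies in $R(D)$.} Then $W_w(D\setminus H)\ge\delta_w$, so $L=\max_{v\notin Z}\lambda_v(D)$ is at least $1$. The choice of $\mu$ gives $\sum_v\mu_v\lambda_v(D)\ge L$. By~\eqref{eq:hit},
\[
\sum_v\mu_v\Pr[U_v\cap D\ne\emptyset]\ \ge\ \sum_v\mu_v\frac{\lambda_v(D)}{2L}\ \ge\ \frac12.
\]
The set $S^*$ intersects the cut of each sample that intersects $D$. By accuracy, $\sum_v\mu_va_v(S^*)\ge\frac12-\kappa\gamma=0.49$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
A restart multiplies $|\omega|$ by $1+a\cdot x/k\le e^{0.1/k}$. Since $1+z\ge2^z$ on $[0,1]$, it multiplies $\prod_{u\in S^*}\omega_u$ by at least $2^{0.49}\ge e^{0.33}$. This product is at most $|\omega|^k$. After $q$ restarts we thus have $e^{0.33q}\le n^ke^{0.1q}$, so $q\le5k\ln n$. Hence the procedure stops in Step 2, in polynomial time, with $|y|=k/\gamma=100\kappa k$.

Every recorded set is wide when it is recorded, which gives (P1). For (P2), let $S$ meet all the demands and put $C=\cl(S)$. We show by induction that $Z_j\subseteq K\cup R(C)$. This holds for $Z_0=K$. If it holds for $Z_j$, then $\comp(Z_j,S)\subseteq C$ because $C$ is closed. So $C$ contains the heavy nodes of this stage and intersects the recorded samples. By Lemma~\ref{lem:cert}, the node added to $Z_j$ lies in $R(C)$. At the last stage we obtain $T\subseteq Z_m\subseteq K\cup R(C)$ and $t\in\comp(Z_m,S)\subseteq C$.
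\end{proof}

\section{Rounding algorithm}\label{sec:round}

Rounding each stage $Z_j$ of a plan separately would lose a factor equal to the length of the chain. Instead we build one random tree for all the stages. This is possible because distances only decrease along the chain, so a node rarely changes its position in the tree.

Fix a plan with $|y|\ge1$, and put $h=\lceil\log_2(2|y|+1)\rceil$.

\begin{proposition}\label{prop:round}
In polynomial time one can sample a set $S$ with $\E|S|=O(h^2\log^2 n\cdot|y|)$ that meets each demand with probability at least $1/(4(h+3))$.
\end{proposition}

\subsection{Labels that rarely change}

At stage $j$, call the nodes outside $Z_j$ \emph{paid}. Give each edge a length equal to half its number of paid endpoints, and let $\dist_j$ be the resulting distance. It is nonincreasing in $j$. A path of length $q$ contains at most $q+1$ paid nodes.

Let $\eta=\lceil1+\ln n\rceil$, $\Lambda=12\eta$ and $\Delta_i=\Lambda2^i$. Choose a uniformly random order of $V$ and, independently, radii $\rho_i$ uniform in $[\Delta_i,2\Delta_i]$ for $0\le i\le h$. The \emph{center} $z_i^j(u)$ is the first node in the order among those within distance $\rho_i$ of $u$ at stage $j$. The \emph{label} of $u$ at stage $j$ is
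\[
\big(z_h^j(u),\dots,z_0^j(u)\big).
\]
A node $v$ is \emph{padded} at stage $j$ if $z_i^j(u)=z_i^j(v)$ for all $i$ and all $u$ with $\dist_j(u,v)\le2^i$.

\begin{lemma}\label{lem:labels}
(a) The expected number of distinct labels of a node, over all stages, is at most $(h+1)\eta$.
(b) At each stage, each node is padded with probability at least $1/2$.
\end{lemma}
\begin{proof}
(a) Fix $u$, $i$ and $\rho_i$. The ball of radius $\rho_i$ around $u$ grows with $j$. List the nodes in the order in which they enter it. The $a$-th node can be a center only if it precedes the previous $a-1$ in the random order, which has probability $1/a$. A replaced center never returns. So coordinate $i$ changes at most $\eta-1$ times in expectation. Now sum over $i$.

(b) List the nodes as $w_1,\dots,w_n$, with distances $e_1\le\dots\le e_n$ from $v$. Fix $i$, and let $w_a$ be first in the random order among the nodes within distance $\rho_i+2^i$ of $v$. If $e_a\le\rho_i-2^i$, then $w_a$ is the center of every node within distance $2^i$ of $v$. So padding fails at level $i$ only if, for some $a$, we have $|e_a-\rho_i|\le2^i$ and $w_a$ is first among $w_1,\dots,w_a$. For given $a$ and $i$ this has probability at most $2/(\Lambda a)$. It is impossible unless $\Delta_i/2<e_a<4\Delta_i$, which holds for at most three values of $i$. The total is at most $6\eta/\Lambda=1/2$.
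\end{proof}

\subsection{Sampling from the tree of labels}

\para{The tree.}
We use the word \emph{vertex} for the tree and \emph{node} for $G$. Whenever $z_h^j(u)=z_h^j(s)$, the node $u$ \emph{generates} the following vertices at stage $j$:
\begin{itemize}
\item for each $i$, the prefix $(z_h^j(u),\dots,z_i^j(u))$ of its label, with representative $z_i^j(u)$ and scale $2^i$;
\item a leaf, consisting of the full label followed by $u$, with representative $u$ and scale $1$.
\end{itemize}
Equal sequences are the same vertex. The parent of a vertex is obtained by deleting its last entry. The root is the empty sequence, with representative $s$.

Let $\sigma$ be a nonroot vertex, first generated at stage $j$. Take a $\dist_j$-shortest path between the representatives of $\sigma$ and its parent, and let $Q_\sigma$ be its set of nodes outside $Z_j$. The path has length at most $\rho_h$ for a child of the root, $\rho_i+\rho_{i+1}$ for another prefix of scale $2^i$, and $\rho_0$ for a leaf. In each case $|Q_\sigma|\le7\Lambda\cdot\mathrm{scale}(\sigma)$.

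\para{The sample.}
Let $y'$ agree with $y$ except that $y'_s=2^h$, so that $|y'|\le7|y|$. Define
\[
\capa(\sigma)=\frac1{\mathrm{scale}(\sigma)}\sum_{u\,:\,u\text{ generates }\sigma\text{ at some stage}}y'_u.
\]
Put $p(\mathrm{root})=1$ and $p(\sigma)=\min\{\capa(\sigma),p(\mathrm{parent}(\sigma))\}$. Select the root. Then select each child $\sigma$ of a selected vertex independently with probability $p(\sigma)/p(\mathrm{parent}(\sigma))$. In this way $\sigma$ is selected with probability $p(\sigma)$. Let $S$ be the union of the sets $Q_\sigma$ of the selected nonroot vertices.

If a selected leaf is generated by $u$ at stage $j$, then all its nonroot ancestors were first generated no later than $j$. Their paths lie in $Z_j\cup S$, so $u\in\comp(Z_j,S)$.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\emph{Size.} Each label of a node generates at most $h+2$ vertices. By Lemma~\ref{lem:labels}(a),
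\[
\E|S|\ \le\ \E\sum_\sigma\capa(\sigma)|Q_\sigma|\ \le\ 7\Lambda(h+2)(h+1)\eta|y'|=O(h^2\log^2n\cdot|y|).
\]

\emph{Routing a demand in the tree.} Fix a demand $(Z_j,U)$ and its distribution of paths from (P1). If one of the paths has no paid node, the demand is always met. Otherwise list the paid nodes of each path as $u_1,\dots,u_q$, starting from its end in $U$. The expectation of $q$ is at most $|y|$, so paths with $q\le2|y|$ have mass at least $1/2$. Call such a path \emph{good} if $u_1$ is padded at stage $j$. By Lemma~\ref{lem:labels}(b), the mass $\phi$ of good paths satisfies $\E\phi\ge1/4$.

Now fix the labels. On any path we have $\dist_j(u_1,u_a)\le a-1$ and $\dist_j(u_1,s)\le q$. On a good path $q\le2^h$, so $z_h^j(u_1)=z_h^j(s)$ and $u_1$ generates a leaf at stage $j$. Send the mass of the path from the root to this leaf, and let $f(\sigma)$ be the total mass passing through $\sigma$.

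We claim that $f(\sigma)\le\capa(\sigma)$ for every nonroot vertex. For a leaf this follows from (P1). Let $\sigma$ be a prefix of scale $2^i$.
\begin{itemize}
\item Suppose some good path sent through $\sigma$ has $q\le2^i$. Padding at levels $i,\dots,h$ shows that $s$ generates $\sigma$. Hence $\capa(\sigma)\ge2^h/2^i\ge1\ge f(\sigma)$.
\item Otherwise each good path sent through $\sigma$ contains $2^i$ distinct paid nodes $u_1,\dots,u_{2^i}$, and by padding they all generate $\sigma$. Summing (P1) over the paid nodes that generate $\sigma$ gives $2^if(\sigma)\le2^i\capa(\sigma)$.
\end{itemize}
Since $f$ is at most $1$ and does not increase down the tree, it follows that $f\le p$ everywhere.

\emph{Meeting the demand.} Let $X$ be the sum of $f(\sigma)/p(\sigma)$ over the selected leaves with $f(\sigma)>0$. Then $\E X=\phi$. Two such leaves $\sigma,\sigma'$, possibly equal, with lowest common ancestor $\sigma\wedge\sigma'$, are both selected with probability $p(\sigma)p(\sigma')/p(\sigma\wedge\sigma')$. A leaf has $h+3$ ancestors, counting itself and the root. Therefore
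\[
\E X^2=\sum_{\sigma,\sigma'}\frac{f(\sigma)f(\sigma')}{p(\sigma\wedge\sigma')}
\ \le\ \sum_\sigma f(\sigma)\sum_{\tau\text{ ancestor of }\sigma}\frac{f(\tau)}{p(\tau)}\ \le\ (h+3)\phi.
\]
By Cauchy--Schwarz, $\Pr[X>0]\ge\phi/(h+3)$. If $X>0$, then $\comp(Z_j,S)$ contains the node $u_1$ of some good path. The remainder of that path, beyond $u_1$, lies in $Z_j$, so the demand is met. Averaging over the labels completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:solve}}

For all $k,\kappa\in[n]$, run \textsc{Plan} and round its output in both of the ways below. Check each resulting set by computing its closure, and return the smallest solution found. For the analysis take $k=|S^*|$ and $\kappa=\min\{n,\lceil\alpha d\rceil\}$. With probability at least $0.99$ we obtain a plan with $|y|=O(\alpha dk)$ and $h=O(\log n)$.

\emph{First rounding.} Take the union of $O(h\log n)$ independent samples from Proposition~\ref{prop:round}. There are polynomially many demands, so all are met with probability at least $0.99$. The expected size is $O(|y|\log^6n)$.

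\emph{Second rounding.} Choose each node $u$ independently with probability $\min\{1,cy_u\ln n\}$, for a large constant $c$. For each chosen node, add a path from $s$ to it with the fewest hops. The expected size is $O(e|y|\log n)$. Consider a demand all of whose paths have a paid node. By (P1), the last paid nodes of these paths have total $y$-value at least $1$. So one of them is chosen with probability at least $1-n^{-c}$, and the demand is then met. Again all demands are met with probability at least $0.99$.

By Markov's inequality, the rounding with the better bound has size at most four times that bound with probability at least $3/4$. Together with (P2), this proves the proposition. \qed

\begin{thebibliography}{99}\small
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{BN} A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
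\bibitem{CKR} G. C\u{a}linescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{CNS} M. Charikar, J. Naor and B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. \emph{IEEE/ACM Trans. Netw.}, 2004.
\bibitem{Chen} N. Chen. On the approximability of influence in social networks. \emph{SIAM J. Discrete Math.}, 2009.
\bibitem{Cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.}, 2005.
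\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{DKT} P. Dvo\v{r}\'ak, D. Knop and T. Toufar. Target set selection in dense graph classes. arXiv:1610.07530, 2016.
\bibitem{EHK} H. Esfandiari, M. Hajiaghayi, J. K\"onemann, H. Mahini, D. Malec and L. Sanit\`a. Approximate deadline-scheduling with precedence constraints. arXiv:1507.00748, 2015.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{GKR} N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. \emph{J. Algorithms}, 2000.
\bibitem{GH} I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.
\bibitem{GL} S. Goldberg and Z. Liu. The diffusion of networking technologies. In \emph{SODA}, 2013. arXiv:1202.2928.
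\bibitem{GS} A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. \emph{Theory of Computing}, 2006.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{KKT} D. Kempe, J. Kleinberg and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{KSS} J. K\"onemann, S. Sadeghian and L. Sanit\`a. Better approximation algorithms for technology diffusion. In \emph{ESA}, 2013.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{MN} M. Mendel and A. Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.}, 2007.
\bibitem{ZRDG} Y. Zhang, M. Roughan, N. Duffield and A. Greenberg. Fast accurate computation of large-scale IP traffic matrices from link loads. In \emph{SIGMETRICS}, 2003.
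\end{thebibliography}

\appendix
\section{Lower bounds}\label{apx:hard}

In both constructions, a node \emph{watches} a set if its row of $W$ is the indicator vector of that set.

\subsection{Ratio barrier (proof of Theorem~\ref{thm:ratio})}

We use two known gap reductions from SAT.
\begin{itemize}
\item For every fixed $d\ge3$ and $\epsilon>0$, there is a polynomial-time reduction to vertex cover in $d$-uniform hypergraphs with gap $d-1-\epsilon$~\cite{DGKR}. We need only gap $d/2$.
\item There is a polynomial-time reduction from formulas of length $L$ to set cover with gap $c_0\ln L$, for an absolute constant $c_0>0$~\cite{DS}.
\end{itemize}
Our construction multiplies the two optima.

\para{The reduction.}
Take a hypergraph with vertex set $Y$, minimum vertex cover size $\tau_1$, and hyperedges $e=1,\dots,J$. Write the vertices of $e$ as $e(1),\dots,e(d)$. Take also a family $\mathcal F$ of sets covering $[m]$, with minimum cover size $\tau_2$. Put $b=|Y||\mathcal F|+3$. The graph has the following nodes:
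\begin{itemize}
\item A \emph{hub} $o$.
\item A \emph{selector} $(z,X)$ adjacent to $o$, for each $z\in Y$ and $X\in\mathcal F$.
\item A \emph{block} $Q_{p,i}$ of $b$ nodes, for each $p\in[d]$ and each $i=(e-1)m+a$ with $e\in[J]$ and $a\in[m]$. Its nodes are adjacent to the selectors $(e(p),X)$ with $a\in X$. We say that this block belongs to $e$.
\item For each block node, $d$ private \emph{relays} numbered $1,\dots,d$, each adjacent to that node and to $o$. They belong to the same hyperedge as the block.
\end{itemize}
Let $V_p=\{o\}\cup\bigcup_iQ_{p,i}$. The nodes of $Q_{p,i}$ watch $V_p$ with threshold $(i-1)b+1$. A relay numbered $p$ that belongs to $e$ watches $V_p$ with threshold $emb+1$. Selectors watch $V_1$ with threshold $Jmb+1$. The hub watches $V_1$ with threshold $n+1$, so it must be a seed. The rank is at most $d$, and every node is within two hops of $o$.

\begin{lemma}
This instance has $\opt=1+\tau_1\tau_2$.
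\end{lemma}
\begin{proof}
Seed $o$ and the selectors $(z,X)$ with $z$ in a minimum vertex cover and $X$ in a minimum set cover. Suppose all blocks of the hyperedges before $e$ are in the active component of $o$. Choose $p$ with $e(p)$ in the vertex cover. The $m$ blocks $Q_{p,i}$ of $e$ activate in turn. Then all relays of $e$ numbered $p$ activate, and the other blocks of $e$ follow in turn. After hyperedge $J$, all remaining relays and selectors activate. So $\opt\le1+\tau_1\tau_2\le b-2$.

Conversely, let $S$ be optimal. Let $Y_S$ be the set of all $z$ such that $\{X:(z,X)\in S\}$ covers $[m]$. It suffices to show that $Y_S$ is a vertex cover. Suppose a hyperedge $e$ avoids it. Then for each $p$ some block $Q_{p,i_p}$ of $e$ has no seeded selector as a neighbor. Let $A$ consist of $S$, all blocks $Q_{p,i}$ with $i<i_p$, all relays of hyperedges before $e$, and all block nodes adjacent to a seeded relay. Then
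\[
|A\cap V_p|\ \le\ (i_p-1)b+|S|\ <\ i_pb\ \le\ emb\qquad\text{for every }p.
\]
So $A$ releases no selector, no relay of $e$ or of a later hyperedge, and no block $Q_{p,i}$ with $i>i_p$. The remaining nodes outside $A$ are in the blocks $Q_{p,i_p}$ and have no neighbor in $A$. Hence the process never leaves $A\ne V$, a contradiction.
\end{proof}

Given a formula, first build the hypergraph. Then pad the formula to a length $L$ at least the size of the hypergraph, and build the set cover instance. We obtain $n\le L^{O(1)}$, with an exponent independent of $d$, and a gap of $\Omega(d\ln L)=\Omega(d\ln n)$. For $d\le2$, use instead the $1$-uniform hypergraph with one vertex and one hyperedge. This gives rank one and gap $\Omega(\ln n)$. \qed

\subsection{Running time barrier (proof of Theorem~\ref{thm:time})}

The randomized Exponential Time Hypothesis and the sparsification lemma~\cite{IPZ} rule out randomized $2^{o(L)}$-time algorithms for 3-SAT with $L$ clauses. The near-linear PCP theorem~\cite{Dinur}, followed by the standard reduction, maps such a formula to a vertex cover instance with $m\le L\log^{O(1)}L$ vertices and a constant gap $1+\delta$. We raise this gap to a large power while keeping the rank at most $m+2$.

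\para{The reduction.}
Let $\Gamma$ be a graph on $[m]$ with $J\ge1$ edges and minimum vertex cover size $\tau$. For a depth $D\ge1$, put $b=m^D+2$ and $\beta_i=b(3m^4)^i$. Arrange \emph{gadgets} in a complete $m$-ary tree, with the leaves at level $0$ and the root at level $D$. The children of each gadget are \emph{named} $1,\dots,m$. A gadget at level $i$ contains:
\begin{itemize}
\item a \emph{hub}, and a \emph{payload} of $\beta_i$ pendant nodes attached to the hub;
\item if $i\ge1$, for each edge $pq$ of $\Gamma$, a \emph{test block} of $\beta_i$ pendant nodes attached to the hub;
\item if $i<D$, a \emph{bridge}, consisting of the $b$ inner nodes of a path from its hub to its parent's hub.
\end{itemize}
Let $V_p$ be the union of the root's payload and the payloads of all gadgets named $p$. At level $i$ the rules are as follows.
\begin{itemize}
\item The hub watches $V$ with threshold $1$.
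\item The test block of $pq$ watches $V_p\cup V_q$ with threshold $\beta_{i-1}$.
\item The payload watches $V$, with threshold $J\beta_i$ if $i\ge1$ and threshold $1$ if $i=0$.
\item The bridge of a gadget named $p$ watches $V_p$ with threshold $\beta_i$.
\end{itemize}
The graph is a tree. The matrix has at most $m+2$ distinct columns, so its rank is at most $m+2$. Let $n_i$ be the number of nodes in a level-$i$ gadget together with its descendants, and put $n_{-1}=0$. From $n_i\le mn_{i-1}+(J+3)\beta_i$ we get $n_i\le2m^2\beta_i$ by induction. Consequently
\begin{equation}\label{eq:sizes}
b+m^2n_{i-1}\le\beta_i\qquad(i\ge0).
\end{equation}

\begin{lemma}
This instance has $\opt=\tau^D$.
\end{lemma}
\begin{proof}
Fix a minimum vertex cover of $\Gamma$. Consider the gadgets reached from the root by following only names in the cover, and seed the hubs of the $\tau^D$ such gadgets at level $0$. By induction on the level, each of these gadgets activates its payload. Indeed, the payloads of its chosen children activate their bridges, then its hub, then all its test blocks, and then its payload. The root's test blocks and payload together release every node. So $\opt\le\tau^D\le b-2$.

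Conversely, let $S$ be optimal. Call a level-$0$ gadget \emph{good} if it contains a seed. Call a higher gadget good if the names of its good children form a vertex cover of $\Gamma$. If the root is good, then $|S|\ge\tau^D$. Suppose it is not.

Call a gadget \emph{blocked} if neither it nor any of its ancestors is good. In each blocked gadget of positive level, choose a test block $pq$ such that children $p$ and $q$ are both blocked. Declare the following nodes \emph{frozen}: the nonseeds in the payloads, bridges and chosen test blocks of blocked gadgets, and the hubs of blocked level-$0$ gadgets. The root's payload contains a frozen node. We obtain a contradiction by showing that no frozen node activates.

The \emph{region} of a blocked gadget consists of its hub, payload and test blocks, together with its good children and all their descendants. The regions and the bridges of blocked gadgets partition $V$. Let $v$ be the first frozen node to activate, and let $C$ be the union of the active components adjacent to it at that moment. The bridge of each blocked gadget has a frozen node other than $v$. So the connected set $C\cup\{v\}$ intersects at most one region, and the nodes of $C$ outside that region are seeds.

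Suppose $C$ lies in the union of $S$ and the region of a blocked gadget of level $i\ge1$. In the payload and the chosen test block of this gadget, only seeds are active. The payloads of its good children have names different from those of its blocked children. Using~\eqref{eq:sizes}, we obtain
\begin{align*}
|C\cap V_p|&\le|S|+mn_{i-1}<\beta_i&&\text{for every name }p,\\
|C\cap(V_p\cup V_q)|&\le|S|+m^2n_{i-2}<\beta_{i-1}&&\text{for all names }p,q\text{ of blocked children},\\
|C|&\le|S|+1+mn_{i-1}+(J-1)\beta_i<J\beta_i.
\end{align*}
By the first line, $v$ is not on this gadget's bridge. By the second, it is neither in the chosen test block nor on the bridge of a blocked child. By the third, it is not in the payload.

Finally, all nodes of a blocked level-$0$ gadget are frozen. Its hub and payload therefore have no active neighbor, and a node on its bridge is covered by the second line applied to its parent. This exhausts the possibilities for $v$.
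\end{proof}

Take $D=\lceil\sqrt m\,\rceil$. Then $\log n=\Theta(\sqrt m\log m)$, so the rank is $O(\log^2n)$ and the gap is
\[
(1+\delta)^D=n^{\Omega(1/\log\log n)}.
\]
For a small enough $c$, an algorithm as in Theorem~\ref{thm:time} would decide the formula in time $2^{O(m^{1-\epsilon}+\sqrt m\log m)}=2^{o(L)}$, contrary to the hypothesis. \qed

\end{document}
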